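# Axiomatising Aleatoric Description Logic: No Finite Set of Sound Rules for Subsumption, Finitely Many Equations for Equivalence with Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleatoric description logic reads a concept as a game played with dice, and its terminological axioms compare the chances of winning two games. The two comparisons, subsumption and equivalence, are shown to have different proof theories. If there is a role other than identity, then no finite set of schematic axioms and rules, each sound in every model, derives all valid subsumptions. This remains so when the language is given every semialgebraic connective, and the calculus is given all of real arithmetic and every inequality stating that a square has non-negative expectation. Over real arithmetic, six schemes become complete for valid subsumptions once concepts of constant bias are admitted, with a rule for eliminating them. Finally, equivalence is shown to need much less. When marginalisation is replaced by an odds operator that defines it, finitely many equations are complete for any finite set of roles. This includes the identity role, and holds relative to any classical terminology.

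## 1 Introduction

A description logic is useful to the extent that one can infer how its concepts are related. For $\mathcal{ALC}$, propositional reasoning and a few modal schemes derive every valid inclusion between concepts. Aleatoric description logic (ADL), due to French and Smoker [1], replaces truth values by the probabilities of winning games. Its terminological axioms are *subsumptions* $\alpha\preceq\beta$, saying that $\alpha$ is never the better bet, and *equivalences* $\alpha\approx\beta$. For deduction, [1] refers to the calculi of French, Gozzard and Reynolds [2], where completeness is proved for equivalences that mention no role.

This paper asks what deduction in the whole logic requires. In $\mathcal{ALC}$, subsumption and equivalence are interchangeable. In ADL they are not, since its valid subsumptions include nonlinear inequalities of probability theory, such as the non-negativity of variance. There are three results.

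1. If there is a role other than identity, no finite set of sound rules derives all valid subsumptions (Theorem 3.3). Here a rule is sound if every model of its premises is a model of its conclusion. The result survives the addition of all semialgebraic connectives, which include the Łukasiewicz, Gödel and product connectives, division and thresholds. It also survives the addition of all real arithmetic and an infinite family of sum-of-squares axioms.

2. The obstacle is that a number computed at one individual cannot be carried to its successors. If concepts of constant bias are provided for this purpose, six schemes and real arithmetic derive all valid subsumptions (Theorem 4.2). One of the six preserves validity without being sound in the sense above.

3. If marginalisation is generalised to an operator giving the odds of one game against another, then equivalence has a finite, purely equational axiomatisation (Theorem 5.12). It needs no cancellation rule, numerical parameters or side conditions. It covers nested roles, the identity role, and terminologies whose axioms are two-valued.

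## 2 Aleatoric description logic

This section recalls the logic, and introduces the two extensions and the notion of rule used below.

### 2.1 Syntax and semantics

Fix a countably infinite set of atomic concepts and a finite set of roles. The formulas of ADL are
$$\alpha::=\top\mid\bot\mid A\mid(\alpha\,?\,\alpha:\alpha)\mid[\rho](\alpha\mid\alpha).$$
We write $\alpha\beta$ for the conjunction $(\alpha?\beta:\bot)$, write $\bar\alpha$ or $\lnot\alpha$ for $(\alpha?\bot:\top)$, and write $E_\rho\alpha$ for $[\rho](\alpha\mid\top)$.

Each role is designated as either *introspective* or *ordinary*. In [1] the identity role is introspective and all others are ordinary. Any designation is allowed here.

**Definition 2.1.** A *model* consists of a set $I$ of individuals, a value $A(i)\in[0,1]$ for each atomic concept and individual, and a discrete probability distribution $\rho(i,\cdot)$ on $I$ for each role and individual. If $\rho(i,j)>0$ then $j$ is a *$\rho$-successor* of $i$. For introspective $\rho$, every $\rho$-successor $j$ of $i$ must satisfy $\rho(j,\cdot)=\rho(i,\cdot)$. Values extend to formulas by $\top(i)=1$, $\bot(i)=0$, and
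$$(\alpha?\beta:\gamma)(i)=\alpha(i)\beta(i)+(1-\alpha(i))\gamma(i),\qquad
[\rho](\alpha\mid\beta)(i)=\frac{\sum_j\rho(i,j)\alpha(j)\beta(j)}{\sum_j\rho(i,j)\beta(j)},$$
where $0/0$ is read as $1$.

A model satisfies $\alpha\preceq\beta$ if $\alpha(i)\le\beta(i)$ for all $i$, and $\alpha\approx\beta$ if both subsumptions hold. A *T-Book* is a set of such statements. A statement is *valid* if all models satisfy it.

### 2.2 Extensions

The language $\mathrm{ADL}^{o}$ replaces marginalisation by the *odds operator*
$$\langle\alpha\|\beta\rangle_\rho=\frac{E_\rho\alpha}{E_\rho\alpha+E_\rho\beta},$$
again with $0/0=1$. This is still a dice game. The player draws a $\rho$-successor and tosses a fair coin to decide whether to play $\alpha$ or $\beta$ there. A success of $\alpha$ wins, a success of $\beta$ loses, and a failure restarts the game. Marginalisation is recovered as $[\rho](\alpha\mid\beta)=\langle\beta\alpha\|\beta\bar\alpha\rangle_\rho$.

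The much larger language $\mathrm{ADL}^{sa}$ has the atomic concepts, the expectation operators $E_\rho$, and a connective for every semialgebraic function $[0,1]^m\to[0,1]$. Semialgebraic will mean first-order definable, without parameters, in the ordered field of reals. The operators of ADL and $\mathrm{ADL}^o$ are abbreviations in this language. A semialgebraic statement about the values of formulas is treated as the subsumption $\top\preceq\chi(\ldots)$, where $\chi$ is its characteristic function. Standard facts about semialgebraic sets are taken from [4, 5].

### 2.3 Rules

**Definition 2.2.** A *rule* consists of finitely many premises and a conclusion, all subsumptions of $\mathrm{ADL}^{sa}$. It is applied by substituting formulas for its atomic concepts, and its *width* is the number of these concepts. An axiom is a rule without premises. A rule is *sound* if every model of its premises satisfies its conclusion. An *arithmetic rule* is a sound rule that mentions no role.

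Transitivity, congruence and the monotonicity of $E_\rho$ are all sound rules. Arithmetic rules are the counterpart of propositional reasoning, and they form a decidable set by Tarski's theorem. Models with one individual show that an arithmetic rule preserves truth at each individual separately.

### 2.4 Example

Suppose a clinic has $n$ tests $A_1,\dots,A_n$ for a virus, and selects a test by tossing its own coins $C_1,\dots,C_{n-1}$. Write
$$\mathrm{ch}_j\,\varphi_j=(C_1?\varphi_1:(C_2?\varphi_2:\cdots(C_{n-1}?\varphi_{n-1}:\varphi_n))).$$
This has value $\sum_jw_j\varphi_j$, and suitable biases make $w$ any probability vector.

The clinic selects two tests independently. Two positive results are at least as likely if both tests go to one random contact as if they go to independent contacts:
$$\mathrm{Var}_n:\qquad \mathrm{ch}_j\,\mathrm{ch}_l\,(E_\rho A_j)(E_\rho A_l)\ \preceq\ \mathrm{ch}_j\,\mathrm{ch}_l\,E_\rho(A_jA_l).$$
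This ADL subsumption is valid. At an individual $i$, the difference of its sides is the variance of $\sum_jw_j(i)A_j$ under $\rho(i,\cdot)$.

## 3 Subsumption

This section shows that deriving $\mathrm{Var}_n$ requires a non-arithmetic rule of width at least $n$. Throughout, $\rho$ is an ordinary role.

A natural response would be to add the *Gram axioms*, for every $m$ and every role $\sigma$:
$$\sum_{j,l\le m}(2y_j-1)(2y_l-1)\,E_\sigma(x_jx_l)\ \ge\ 0.$$
They say that the square of any linear combination has non-negative expectation. A second family of subsumptions will show that these do not suffice either.

The Motzkin form $M(y)=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2$ is non-negative, but is not a sum of squares of polynomials [6]. Let $A$ and $P$ be $n$-tuples of atomic concepts, and let $C$ be a $3\times n$ matrix of atomic concepts. Then
$$\sum_j\rho(i,j)\,M\big(C(i)(A(j)-P(i))\big)\ \ge\ 0.\tag{1}$$
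Expand the left side as $Q^+-Q^-$. Repeating terms and padding with $\bot$, each of $Q^\pm$ is a sum of the values at $i$ of $N$ formulas of ADL.

Take a fresh concept $B$. Let $\theta^\pm$ be the formula that tosses $B$ exactly $N$ times, plays the $t$-th summand of $Q^\pm$ if only the $t$-th toss succeeded, and otherwise fails. Its value is $B(1-B)^{N-1}Q^\pm$. Thus $\theta^-\preceq\theta^+$ is a valid ADL subsumption, which we call $\mathrm{Mot}_n$.

The method is to evaluate a supposed derivation using a die with a negative face, arranged so that no single step can detect it.

**Lemma 3.1.** Let $f_1,\dots,f_r:[0,1]^n\to\mathbb R^k$ be semialgebraic, with $r,d\ge1$ and $k+d\le n$. There are an open ball $U\subseteq(0,1)^n$ with centre $p$, on which every $f_s$ is analytic, and a $d\times n$ matrix $W$ of rank $d$ whose rows are probability vectors, with the following property. Put
$$H=\{x\in[0,1]^n: W(x-p)=0\}.$$
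For every finitely supported signed measure $\eta$ on $U$, there is a finitely supported positive measure $\mu$ on $H$ such that $\eta+\mu$ has positive total mass and has a non-negative image under every $f_s$.

**Proof:** A semialgebraic map is analytic and of locally constant rank on a dense open set. Choose an interior point $p$ in all these sets, and let $L_s$ be the kernel of the derivative of $f_s$ at $p$. Since $\dim L_s\ge d$, the matrices mapping $L_s$ onto $\mathbb R^d$ form a dense open set. Choose $W$ with positive entries that does this for every $s$, and rescale its rows. Then $\ker W+L_s=\mathbb R^n$.

By the constant rank theorem, $f_s$ factors near $p$ through a submersion $\pi_s$ whose derivative at $p$ has kernel $L_s$. The restriction of $\pi_s$ to $H$ is still a submersion at $p$, so its image contains a neighbourhood of $\pi_s(p)$. Hence, if $U$ is small enough, every $q\in U$ has a companion $q_s\in H$ with $f_s(q_s)=f_s(q)$. Take
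$$\mu=\delta_p+\sum_s\sum_q|\eta(q)|\,\delta_{q_s}.$$
Under $f_s$, any negative mass at $q$ is cancelled by the mass at $q_s$. The term $\delta_p$ makes the total positive. $\square$

Now fix a derivation using arithmetic rules, Gram axioms, and sound rules of width at most $k$, where $k\ge1$. Let $\nu$ be a finitely supported signed measure on $[0,1]^n$ of total mass $1$. Define a structure $\mathcal B(\nu)$ on $\{o,*\}\cup[0,1]^n$ as follows.

- At $x\in[0,1]^n$, the concept $A_j$ has value $x_j$ and all other atomic concepts have value $0$.
- At $*$ all atomic concepts have value $0$. At $o$ they have arbitrary values in $[0,1]$.
- The measure $\rho(o,\cdot)$ is $\nu$, and every other role distribution is $\delta_*$.

If $\nu\ge0$ this is a model, since $\rho$ is ordinary. In any case, each formula $\alpha$ defines a semialgebraic function $\alpha^\circ$ on $[0,1]^n$ that does not depend on $\nu$.

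List the following maps as $f_1,\dots,f_r$, padding with zeros to obtain $k$ coordinates:

- $\alpha^\circ$, for each subformula $\alpha$ occurring in the derivation;
- $(\alpha_1^\circ,\dots,\alpha_k^\circ)$, for each application of a rule of width at most $k$, where $\alpha_1,\dots,\alpha_k$ are the substituted formulas.

Let $V$ be the linear span of the functions of the first kind.

**Lemma 3.2.** Suppose that $\nu$ has a non-negative image under every $f_s$. If the derivation uses Gram axioms, suppose also that $\int g^2\,d\nu\ge0$ for all $g\in V$. Then every line of the derivation holds at every individual of $\mathcal B(\nu)$.

**Proof:** The maps of the first kind ensure that $\int\alpha^\circ d\nu\in[0,1]$ for each subformula $\alpha$. So all formulas in the derivation have values in $[0,1]$, including at $o$.

Proceed by induction along the derivation. Arithmetic rules preserve truth at each individual. Gram axioms hold by hypothesis for $\rho$ at $o$, and in all other cases they refer to a probability distribution.

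Consider an application of a sound rule with concepts $Y_1,\dots,Y_k$, substituted formulas $\alpha_1,\dots,\alpha_k$, and associated map $f_s$. Choose a finitely supported probability measure $\nu'$ having the same image as $\nu$ under $f_s$. Form a model with the individuals and roles of $\mathcal B(\nu')$, in which $Y_j$ has, at every individual, the value of $\alpha_j$ in $\mathcal B(\nu)$.

At $x\in[0,1]^n$, the value of a subformula of the rule depends only on $f_s(x)$. It therefore has the same integral under $\nu$ and $\nu'$. By induction on subformulas, each subformula of the rule has the same values in this model as its instance has in $\mathcal B(\nu)$. So the model satisfies the premises, and by soundness it satisfies the conclusion. Hence the instance of the conclusion holds in $\mathcal B(\nu)$. $\square$

The two lemmas give the first result.

**Theorem 3.3.** Let $\rho$ be an ordinary role and let $k\ge1$.

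1. If $n>k$, then $\mathrm{Var}_n$ cannot be derived from the arithmetic rules and the sound rules of width at most $k$.
2. If $n\ge k+3$, then $\mathrm{Mot}_n$ cannot be derived from these rules together with all Gram axioms.

In particular, if some role is ordinary, no finite set of sound rules in ADL, $\mathrm{ADL}^o$ or $\mathrm{ADL}^{sa}$ derives all valid subsumptions of ADL.

**Proof:** In each case suppose there is a derivation, and take its maps $f_s$.

(1) Apply Lemma 3.1 with $d=1$ and $\eta=-\delta_q$, for some $q\in U\setminus H$. Let $\nu$ be $\eta+\mu$ divided by its total mass. Choose the biases $C_j$ at $o$ so that $w$ is the row of $W$.

The function $y(x)=w\cdot(x-p)$ vanishes on $H$ but not at $q$, so $\int y^2d\nu<0$. At $o$, the right side of $\mathrm{Var}_n$ minus the left side is
$$\int y^2\,d\nu-\Big(\int y\,d\nu\Big)^2<0.$$
This contradicts Lemma 3.2.

(2) Apply Lemma 3.1 with $d=3$, and put $m(x)=M(W(x-p))$. Restrict all functions to $U$, and let $\Sigma$ be the cone of sums of squares of members of $V$. This cone is closed: given a basis of the restricted space, it is the image of the positive semidefinite matrices under a linear map that kills no non-zero positive semidefinite matrix.

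Moreover $m\notin\Sigma$. Otherwise the lowest-order Taylor terms at $p$ would express $M\circ W$ as a sum of squares of forms. As $W$ has rank $3$, the same would hold for $M$.

Some linear functional on the span of $\Sigma\cup\{m\}$ is therefore non-negative on $\Sigma$ and negative at $m$. Point evaluations span the dual of a finite-dimensional space of functions, so this functional is given by a finitely supported signed measure $\eta$ on $U$.

Let $\nu$ be the normalisation of $\eta+\mu$. Since $\mu\ge0$, the hypotheses of Lemma 3.2 hold. Since $m$ vanishes on $H$, we have $\int m\,d\nu<0$. Setting $C=W$, $P=p$ and $B=\frac12$ at $o$ makes (1), and hence $\mathrm{Mot}_n$, fail there. This is again a contradiction. $\square$

## 4 Fixed coins

The usual proof of $\mathrm{Var}_n$ holds the numbers $w_j(i)$ fixed while the successor varies. This section shows that permitting this step is enough for completeness.

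Add to $\mathrm{ADL}^{sa}$ an infinite supply of *coins*, which are atomic concepts required to have the same value at all individuals of a model. A formula is *$\rho$-rigid* if it is built by connectives from coins and, when $\rho$ is introspective, from formulas $E_\rho\beta$. Let $\operatorname{sgn}x$ be $0$ for $x=0$ and $1$ otherwise.

The *coin calculus* consists of the arithmetic rules and the following schemes, where $E$ is $E_\rho$ for any role $\rho$.

- **C1.** $E\top\approx\top$.
- **C2.** $E\frac{x+y}2\approx\frac{Ex+Ey}2$.
- **C3.** $E\operatorname{sgn}x\preceq\operatorname{sgn}Ex$.
- **C4.** From $x\preceq y$ infer $Ex\preceq Ey$.
- **C5.** $E(\kappa x)\approx\kappa\,Ex$, if $\kappa$ is $\rho$-rigid.
- **C6.** In a derived subsumption, a coin that does not occur under any expectation may be replaced throughout by any formula.

Schemes C1–C5 hold in every model. Scheme C6 preserves validity: to check its conclusion at $i$, reset the coin to the value at $i$ of the replacing formula.

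For a tuple $\gamma$ of coin-free formulas, let $K(\gamma)$ be the set of vectors $\gamma(i)$ arising in all models.

**Lemma 4.1.** The set $K(\gamma)$ is semialgebraic, and the statement $\gamma\in K(\gamma)$ is derivable.

**Proof:** Use induction on the nesting depth of expectations. The tuple $\gamma$ is a semialgebraic function of some atomic concepts and, for each role $\rho$, a tuple $e=(E_\rho\beta_1,\dots,E_\rho\beta_m)$. These parts vary independently. Indeed, in a disjoint union of models, a fresh individual may take any atomic values and copy each role distribution from a different individual. By arithmetic it suffices to treat one tuple $e$.

If $\rho$ is ordinary, put $y=\beta$ and $F(y,t)=y$. If $\rho$ is introspective, enlarge $e$ to contain every $E_\rho$-subformula reached from it through connectives and $E_\rho$ alone. Then $\beta=F(y,e)$, where $F$ is semialgebraic and $y$ consists of atomic concepts and expectations over other roles. In both cases $y$ has smaller depth than $e$, and
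$$K(e)=\{t\in[0,1]^m:\ t\in\operatorname{conv}F(K(y),t)\}.\tag{2}$$

The inclusion from left to right holds because the mean of a distribution on a bounded subset of $\mathbb R^m$ lies in its convex hull. For the converse, let $t=\sum_lp_lF(y(i_l),t)$, with finitely many individuals $i_l$ in disjoint models. If $\rho$ is ordinary, add an individual that chooses $i_l$ with probability $p_l$. If $\rho$ is introspective, add a copy of each $i_l$, retaining its atomic values and other roles, and give every copy the $\rho$-distribution $p$ on the copies. Induction on subformulas gives $e=t$ at each copy. This proves (2), so $K(e)$ is semialgebraic.

For $t\notin K(e)$ there are vectors $\lambda_1,\dots,\lambda_m$ such that, for every $z\in F(K(y),t)$, the sequence $(\lambda_l\cdot(z-t))_{l\le m}$ has a first non-zero entry and this entry is positive. To find them, weakly separate $t$ from the convex hull by a hyperplane through $t$, and repeat within that hyperplane. By definable choice, the $\lambda_l$ may be taken to be semialgebraic functions of $t$, of $\ell^1$-norm at most $1$. Put $\lambda_l(t)=0$ for $t\in K(e)$.

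Let $c$ be a tuple of distinct coins if $\rho$ is ordinary, and let $c=e$ if $\rho$ is introspective. In either case $c$ is rigid and $\beta=F(y,c)$. Let $u_l^+$ and $u_l^-$ be the positive and negative parts of $\lambda_l(c)\cdot(\beta-c)$. Let $g$ be the indicator of $c\notin K(e)$, and let $s_l=2^{-m}\sum_{h<l}u_h^+$. The induction hypothesis and arithmetic give
$$u_l^-\preceq\operatorname{sgn}s_l,\qquad g\preceq\operatorname{sgn}s_{m+1}.$$
By C1 and C3–C5,
$$Eu_l^-\preceq\operatorname{sgn}Es_l,\qquad g\preceq\operatorname{sgn}Es_{m+1}.\tag{3}$$

Schemes C2 and C4 allow $E$ to be applied termwise to an identity between sums of formulas, after padding with $\bot$ and dividing by a power of two. Moving negative terms across and using C1 and C5, we derive
$$Es_l=2^{-m}\sum_{h<l}Eu_h^+,\qquad Eu_l^+-Eu_l^-=\lambda_l(c)\cdot(e-c).\tag{4}$$
If $e=c$, then (3) and (4) force $Eu_l^-=Eu_l^+=0$ successively for $l=1,\dots,m$, and so $g=0$. Arithmetic thus derives the statement that $e=c$ implies $c\in K(e)$. No coin occurs under an expectation in this statement. Replacing $c$ by $e$ with C6, where necessary, gives $e\in K(e)$. $\square$

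If $\alpha\preceq\beta$ is valid, it follows by an arithmetic rule from $(\alpha,\beta)\in K(\alpha,\beta)$. This proves the second result.

**Theorem 4.2.** A coin-free subsumption of $\mathrm{ADL}^{sa}$, and in particular of ADL, is valid if and only if it is derivable in the coin calculus.

## 5 Equivalence

This section works in $\mathrm{ADL}^o$ and uses only equational logic.

### 5.1 Axioms

Write $N_\rho\alpha=\langle\bot\|\alpha\rangle_\rho$. This is $1$ if $\alpha$ has expectation zero, and $0$ otherwise. Write $\exists_\rho\alpha=\lnot N_\rho\alpha$, and from now on let $E_\rho\alpha$ abbreviate $\langle\alpha\|\bar\alpha\rangle_\rho$. The subscript $\rho$ is usually omitted.

The *odds calculus* begins with the six propositional axioms of [2]:
$$(x?\top:\bot)\approx x,\qquad(x?y:y)\approx y,\qquad(\top?x:y)\approx x,\qquad(\bot?x:y)\approx y,$$
$$((x?y:z)?p:q)\approx(x?(y?p:q):(z?p:q)),$$
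$$(x?(y?p:q):(y?r:s))\approx(y?(x?p:r):(x?q:s)).$$
By [2, Theorem 1], these derive every equation between role-free formulas that define the same polynomial. Substitution instances of such equations will be said to hold *propositionally*. In particular, conjunction is associative and commutative.

For all roles $\rho,\sigma$ there are the following axioms.

- **O1.** $(a?\,bp:q)\approx(a?b:\top)\,(c?p:q)$, where $a=\langle(x?y:z)\|v\rangle$, $b=\langle xy\|\bar xz\rangle$ and $c=\langle xy\|v\rangle$.
- **O2.** $\lnot\langle x\|y\rangle\approx\langle y\|x\rangle\,\exists y$.
- **O3.** $\langle x\|y\rangle\,Nx\approx Nx\,Ny$.
- **O4.** $Nx\,\exists x\approx\bot$.
- **O5.** $N(x?y:z)\approx N(xy)\,N(\bar xz)$.
- **O6.** $N(xx)\approx Nx$.
- **O7.** $N\top\approx\bot$.
- **O8.** $N_\rho(z\,\langle x\|y\rangle_\sigma)\approx N_\rho(z\,(N_\sigma x?N_\sigma y:\top))$.

For each introspective role there are four more.

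- **I1.** $E(\langle x\|y\rangle?p:q)\approx(\langle x\|y\rangle?Ep:Eq)$.
- **I2.** $(Ex)\,\langle y\|x\rangle\approx(Ey)\,\langle x\|y\rangle$.
- **I3.** $(\exists z)\,\langle x\,Ez\|y\,Ez\rangle\approx(\exists z)\,\langle x\|y\rangle$.
- **I4.** $N(Nx?y:z)\approx(Nx?Ny:Nz)$.

**Lemma 5.1.** All these axioms are valid.

**Proof:** For O1, let $s_1,s_2,t$ be the expectations of $xy,\bar xz,v$. If all three vanish, both sides have value $p$. Otherwise both have value $(s_1p+tq)/(s_1+s_2+t)$. Axioms O2–O7 and I2 follow by separating the cases in which an expectation vanishes. For O8, the formulas $\langle x\|y\rangle_\sigma$ and $(N_\sigma x?N_\sigma y:\top)$ vanish at the same individuals. For I1, I3 and I4, an odds formula of an introspective role has the same value at an individual as at its successors. $\square$

**Definition 5.2.** Fix a set $X_0$ of atomic concepts. A *basic test* is a member of $X_0$ or a formula $N_\rho\alpha$, with $\alpha$ arbitrary. A *crisp* formula is built by conditionals from basic tests, $\top$ and $\bot$. A *classical* T-Book consists of equations between crisp formulas, and includes $A\bar A\approx\bot$ for each $A\in X_0$.

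The empty T-Book is classical, with $X_0$ empty. So is any $\mathcal{ALC}$ TBox, with $X_0$ its set of concept names and $C\sqsubseteq D$ written as $C\bar D\approx\bot$.

Fix a classical T-Book $\mathcal T$. For the rest of the section, all models are models of $\mathcal T$. Write $\alpha\simeq\beta$ if this equation follows from $\mathcal T$ and instances of the axioms by reflexivity, symmetry, transitivity and congruence. Note that O2 and O4 give $N\bot\simeq\top$, while O2 and O7 give $E\top\simeq\top$ and $E\bot\simeq\bot$.

### 5.2 Dice

The proof will express two formulas as sets of faces of a single die, and then exchange faces.

A *die* $D$ is a finite binary tree with a formula, its *test*, at each internal node. Its leaves are its *outcomes*. If $f$ assigns formulas to outcomes, $D[f]$ is the nested conditional with $f(a)$ at leaf $a$.

The *weight* $w_S$ of a set of outcomes is obtained by putting $\top$ on $S$ and $\bot$ elsewhere. Propositionally, the weight $w_a$ of one outcome is the product of the tests and negated tests on its path.

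The *toss* of $\alpha$ is the die with the single test $\alpha$. The product $D\times D'$ attaches a copy of $D'$ to every leaf of $D$. A die $D'$ *refines* $D$ if there is a map $\pi$ from its outcomes to those of $D$ with $D'[f\circ\pi]\simeq D[f]$ for all $f$. Refinement is transitive and is preserved by products, and a product refines its factors. If a die refines the toss of $\alpha$, then $\alpha\simeq w_S$ for some $S$.

The language has no addition, and the following lemma takes its place.

**Lemma 5.3.** Let $a,b$ be distinct outcomes of a die $D$, and let $S$ be a set of outcomes containing neither.

1. If $w_a\simeq\bot$ then $w_{S\cup\{a\}}\simeq w_S$.
2. If $w_a\simeq w_b$ then $w_{S\cup\{a\}}\simeq w_{S\cup\{b\}}$.
3. If $K$ is a die with outcome weights $v_k$, and $w_av_k\simeq w_bv_k$ for all $k$, then $w_a\simeq w_b$.

**Proof:** (1) Let $f$ be $\lnot w_a$ on $S$, $\top$ at $a$, and $\bot$ elsewhere. Then
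$$w_S\simeq(w_S?\top:w_a)\simeq D[f]\simeq w_{S\cup\{a\}}.$$
The middle step is propositional, and the others use the hypothesis.

(2) Let $\Omega$ be the set of outcomes and let $U=\Omega\setminus(S\cup\{a,b\})$. Regard a set of outcomes of $D\times D$ as a marking of the cells of a square array. Three moves preserve its weight up to $\simeq$:

- moving a mark from $(c,c')$ to an unmarked cell $(c',c)$;
- replacing a row marked exactly on $\{a\}$ by one marked on $\{b\}$;
- replacing a row marked exactly on $\Omega\setminus\{b\}$ by one marked on $\Omega\setminus\{a\}$.

The first is propositional, and the others follow from the hypothesis by congruence. Start with every row marked on $S\cup\{a\}$, so the weight is $w_{S\cup\{a\}}$. The rows are changed to $S\cup\{b\}$ one at a time.

For a row $c\in U\cup\{b\}$, move the marks at $(c,s)$ to $(s,c)$ for all $s\in S$, apply the second move, and move the marks back. Next, for a row $s\in S$, move the marks at $(u,s)$ to $(s,u)$ for all $u\in U$, apply the third move, and move the marks back. The cells $(s,a)$ are now unmarked, so row $a$ can be treated like the first rows.

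(3) In $D\times K$, use (2) to replace $(a,k)$ by $(b,k)$ for each $k$ in turn. $\square$

A special case of (1) is that
$$g\bar\beta\simeq\bot\quad\text{implies}\quad g\beta\simeq g.\tag{5}$$

### 5.3 Vanishing formulas

The *status* of a value is whether it is $0$, $1$, or strictly between. The status of a conditional is determined by the statuses of its arguments. The status of an odds formula is determined by which of its arguments have expectation zero. The *components* of a formula are its occurrences of atomic concepts and odds formulas that lie under no odds operator.

**Lemma 5.4.** If $\alpha$ vanishes at every individual of every model, then $\alpha\simeq\bot$.

**Proof:** We construct a canonical model.

*Types.* A basic test $\kappa$ satisfies $\kappa\bar\kappa\simeq\bot$, so by (5) both $\kappa$ and $\bar\kappa$ are idempotent. Call a set of basic tests and negated basic tests *consistent* if no finite product of its members is $\simeq\bot$. By (5), $g\kappa\simeq\bot\simeq g\bar\kappa$ implies $g\simeq\bot$. So every consistent set extends to one that decides every basic test. Such a *type* is regarded as a Boolean valuation $\tau$.

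Let $\kappa$ be crisp, and let $g$ be a product of members of $\tau$ deciding all its basic tests. Lemma 5.3(1) gives $g\kappa\simeq g$ if $\tau(\kappa)=1$, and $g\kappa\simeq\bot$ otherwise. Hence $\tau$ respects every derivable equation between crisp formulas. These include $\mathcal T$ and the instances of O5–O8 and I4.

A *world* is a type together with a value in $\{0,\frac12,1\}$ for each atomic concept outside $X_0$. It assigns a *provisional value* to every formula. Members of $X_0$ are evaluated by $\tau$, and conditionals as usual. The formula $\langle\beta\|\gamma\rangle$ gets $1$ if $\tau(N\gamma)=1$, gets $0$ if $\tau(N\beta)=1$ and $\tau(N\gamma)=0$, and gets $\frac12$ otherwise.

*Witnesses.* For a type $\tau$ and role $\rho$, put $J=\{\beta:\tau(N_\rho\beta)=1\}$. We claim that each $\gamma\notin J$ is provisionally positive in some world where all of $J$ provisionally vanishes.

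The set $J$ is closed under $\simeq$ and contains $\bot$. By O5, it contains $(x?y:z)$ exactly when it contains both $xy$ and $\bar xz$. Taking $z=y$ shows that it is closed under multiples. By O6, it contains $x$ if it contains a power of $x$.

Let $F$ be a maximal set of formulas that is closed under products, contains $\top$ and $\gamma$, and avoids $J$. By maximality and O6, its complement is
$$P=\{\beta:\varphi\beta\in J\text{ for some }\varphi\in F\}.$$
This set contains $J$, is closed under $\simeq$, and has the following properties, the last by O8:

- $xy\in P$ if and only if $x\in P$ or $y\in P$;
- $(x?y:z)\in P$ if and only if $xy\in P$ and $\bar xz\in P$;
- $\langle x\|y\rangle_\sigma\in P$ if and only if $(N_\sigma x?N_\sigma y:\top)\in P$.

Since $(x?\top:\top)\notin P$, no formula lies in $P$ together with its negation. So exactly one of $\kappa,\bar\kappa$ lies in $F$ for each basic test, and these choices form a type. Give any other atomic concept $A$ the value $0$ if $A\in P$, the value $1$ if $\bar A\in P$, and $\frac12$ otherwise.

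In this world, $\beta$ is provisionally $0$ exactly when $\beta\in P$, and provisionally $1$ exactly when $\bar\beta\in P$. This follows by induction from the three properties. For negated conditionals use $\lnot(x?y:z)\simeq(x?\bar y:\bar z)$. For negated odds, O2 shows that $\lnot\langle x\|y\rangle_\sigma\in P$ exactly when $N_\sigma y\in F$. The claim follows.

*The model.* For each set $J$ that arises, choose one witness for each $\gamma\notin J$. Choose also a distribution $\mu_J$ whose support is this countable set of witnesses, which is non-empty by O7. Take the worlds as individuals, and give each world the $\rho$-distribution $\mu_J$ determined by its type and $\rho$.

A formula provisionally vanishes on the whole support of $\mu_J$ exactly when it belongs to $J$. By induction on formulas, actual and provisional values therefore have the same status. In particular $\mathcal T$ holds.

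For introspective $\rho$, axiom I4 gives $N\exists\beta\simeq N\beta$ and $NN\beta\simeq\exists\beta$. So a world agrees with its $\rho$-successors on every $N_\rho\beta$, and they share the same $\mu_J$. Thus, whenever there is a world, this is a model.

*Conclusion.* Consider the die that tosses each component of $\alpha$, and also $N\beta$ and $N\gamma$ for each component $\langle\beta\|\gamma\rangle$. Propositionally $\alpha\simeq w_S$ for some $S$. By Lemma 5.3(1), it suffices to show that $w_a\simeq\bot$ for each $a\in S$.

If this fails for $a$, the basic tests and negated basic tests on its path extend to a type. Give the remaining atomic concepts the value $\frac12$. A factor $\langle\beta\|\gamma\rangle$ of $w_a$ cannot vanish in this world, because $\langle\beta\|\gamma\rangle\,N\beta\,\exists\gamma\simeq\bot$ by O3 and O4. A factor $\lnot\langle\beta\|\gamma\rangle$ cannot vanish, because its product with $N\gamma$ is $\simeq\bot$ by O2 and O4. All other factors are positive by construction. So $\alpha$ is positive in a model, a contradiction. $\square$

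Write $\alpha\simeq_g\beta$ for $g\alpha\simeq g\beta$. This relation respects products. Lemma 5.4 and (5) show that
$$\text{if }\beta=1\text{ wherever }g>0,\text{ then }\beta\simeq_g\top.\tag{6}$$

### 5.4 Normal dice

**Definition 5.5.** The *shape* of an individual in a model is the map giving the status of every formula there. Two outcomes of a die are in the same *class* if $w_a\simeq w_b$. For a class $c$, let $\hat w_c$ be the weight of one representative. A die is *normal* if, for each shape $s$, the weights $\hat w_c$ that do not vanish on $s$ are linearly independent as functions on the individuals of shape $s$ in all models.

A formula is *$\rho$-local* if none of its components is a $\rho$-odds formula.

**Lemma 5.6.** Let $s$ be a shape.

1. The value of an atomic concept of intermediate status can be changed to any number in $(0,1)$ without changing the shape. Also, if an individual of shape $s$ is chosen for each of finitely many atomic concepts and roles, then some individual of shape $s$ agrees with each choice on that concept, or on all odds formulas of that role.
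2. Let $i$ have shape $s$, let each of $j_1,\dots,j_r$ have the shape of a $\rho$-successor of $i$, and let $\varepsilon_1,\dots,\varepsilon_r>0$. Some individual $i'$ of shape $s$ satisfies
$$E\beta(i')=\frac{E\beta(i)+\sum_l\varepsilon_l\beta(j_l)}{1+\sum_l\varepsilon_l}$$
for all $\beta$ if $\rho$ is ordinary, and for all $\rho$-local $\beta$ if $\rho$ is introspective.

**Proof:** Work in a disjoint union of models. Each new individual will have the shape of an old one, so $\mathcal T$ continues to hold.

For (1), add an individual with the required atomic values and role distributions. For (2) with $\rho$ ordinary, add a copy of $i$ whose $\rho$-distribution is the displayed mixture. The same expectations vanish as before, so the shape is $s$.

If $\rho$ is introspective, add copies of $i$, of its $\rho$-successors, and of the $j_l$. Retain their atomic values and other roles, so $\rho$-local formulas keep their values. Give all the copies the same $\rho$-distribution, namely the mixture transferred to the copies.

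By induction, each formula has the same status at a copy as at its original. For $\rho$-odds formulas, note that the new expectation of $\beta$ vanishes exactly when $\beta$ vanishes at all successors of $i$. This is also exactly when $E\beta$ vanishes at any one of the originals. $\square$

**Lemma 5.7.** Let $D$ be normal, with $\rho$-local tests if $\rho$ is introspective. Fix a shape $s$, and consider the functions $m_c=E\hat w_c$ that do not vanish on $s$. Distinct monomials of equal degree in these functions are linearly independent on $s$.

**Proof:** Let $i$ have shape $s$, and consider the vectors $(\hat w_c(j))_c$, where $j$ has the shape of a successor of $i$. Every class under consideration is positive at some successor. Applying normality to the shape of each successor shows that no non-trivial linear form vanishes on all these vectors.

Choose a basis among them. By Lemma 5.6(2), the positive multiples of the vectors $(m_c(i'))_c$, for $i'$ of shape $s$, contain a non-empty open set. A homogeneous polynomial vanishing on these vectors is therefore zero. $\square$

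### 5.5 Races

An odds formula will be refined by recording which face ended the game.

Fix a role $\rho$, a die $D$ and a set $S$ of outcomes. The die $D|S$ has the same tree as $D$. Its test at a node is $\langle w_{S_1}\|w_{S_0}\rangle$, where $S_1$ and $S_0$ are the members of $S$ below the success and failure children.

The *race* $R(S,S')$ over $D$ tosses $\langle w_S\|w_{S'}\rangle$, and then rolls $D|S$ on success and $D|S'$ on failure. It refines its first toss. Its outcomes are pairs $(1,a)$ and $(0,a)$, and $a$ is called the *label*.

Suppose $g$ is a formula and $Z$ is a set of outcomes such that, wherever $g>0$, we have $Ew_a>0$ exactly for $a\in Z$. We then say that $g$ *fixes* $Z$. There are two cases wherever $g>0$.

- If $Z$ misses $S\cup S'$, every test of the race has value $1$, so one outcome is certain. Call the race *idle*.
- Otherwise call the outcomes $(1,a)$ with $a\in S\cap Z$ and $(0,a)$ with $a\in S'\cap Z$ *live*. The products along paths telescope. A live outcome with label $a$ has probability $Ew_a/(Ew_S+Ew_{S'})$, and all other outcomes have probability $0$.

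**Lemma 5.8.** Let $g$ fix $Z$. If two distinct live outcomes have weights $u,v$ and labels $a,b$, then there is a formula $r$ with
$$u\simeq_g r\,\langle w_a\|w_b\rangle,\qquad v\simeq_g r\,\langle w_b\|w_a\rangle.$$

**Proof:** By O2 and (6), $\lnot\langle w_U\|w_V\rangle\simeq_g\langle w_V\|w_U\rangle$ whenever $V$ meets $Z$. So just after the two paths diverge, their products have the form
$$r\,\langle w_U\|w_V\rangle\quad\text{and}\quad r\,\langle w_V\|w_U\rangle$$
up to $\simeq_g$, where $a\in U$ and $b\in V$. It suffices to preserve this form while descending either path.

The next test on the first path splits $U$ into a part $U'$ containing $a$ and a part $U''$. Up to $\simeq_g$ it contributes the factor $\langle w_{U'}\|w_{U''}\rangle$. Let $x$ be the corresponding test of $D$, or its negation, according to the branch containing $a$. Propositionally there are $y,z$ with $w_U\simeq(x?y:z)$, $w_{U'}\simeq xy$ and $w_{U''}\simeq\bar xz$.

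Apply O1 with $(p,q)=(\top,\bot)$ and with $(p,q)=(\bot,\top)$. This gives a single formula $r'$ such that
$$\langle w_U\|w_V\rangle\langle w_{U'}\|w_{U''}\rangle\simeq r'\langle w_{U'}\|w_V\rangle,\qquad
\langle w_V\|w_U\rangle\simeq_g r'\langle w_V\|w_{U'}\rangle.$$
So the form is preserved, with $rr'$ and $U'$ in place of $r$ and $U$. The second path is symmetric. At the leaves, $U=\{a\}$ and $V=\{b\}$. $\square$

Let $G$ be the die that tosses $Nw_a$ for every outcome $a$ of $D$. On any shape, exactly one outcome of $G$ does not vanish. Its weight $g$ is two-valued and fixes a set $Z$, which is a union of classes.

**Lemma 5.9.** If $\rho$ is ordinary, $D$ is normal, and $R_1,\dots,R_n$ are races over $D$, then $G\times R_1\times\dots\times R_n$ is normal.

**Proof:** Fix a shape, with its $g$ and $Z$. Idle races contribute the same factor to every non-vanishing outcome, and may be ignored. Each non-vanishing outcome has a value that is a common positive factor times a monomial of fixed degree in the $m_c$. This monomial records the multiset of the classes of its labels. By Lemma 5.7, it suffices to show that outcomes with equal multisets have provably equal weights.

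By Lemma 5.8, the weight of a live outcome of a race depends, up to $\simeq_g$, only on the class $c$ of its label. Denote it by $p(c)$. If $c$ and $c'$ both label live outcomes of two races, with weights $p$ and $p'$, the same lemma gives the exchange law
$$p(c)\,p'(c')\simeq_g p(c')\,p'(c).\tag{7}$$

Two sequences with the same multiset differ by a permutation, whose cycles may be applied one at a time. So suppose that races $1,\dots,h$ show classes $c_1,\dots,c_h$ in one outcome and $c_2,\dots,c_h,c_1$ in the other, and that the other races agree. Roll an additional race
$$K=R(c_1\cup\dots\cup c_h,\emptyset).$$

Suppose $K$ has a live outcome showing $c_j$. Use (7) to exchange its class with those of races $j-1,j-2,\dots,j-h$ in turn, taking indices modulo $h$. Race $l$ gives up $c_l$ and receives $c_{l+1}$, both of which are live for it. At the end $K$ shows $c_j$ again. So the two original weights become provably equal when multiplied by the weight of this outcome of $K$.

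For any other outcome of $K$, both products are $\simeq\bot$ by Lemma 5.4. Lemma 5.3(3) now removes $K$. $\square$

For an introspective role, nested operators all refer to one distribution, so they must be treated together. The *towers* over $D$ are defined inductively. The die with no tests is a tower, a product of towers is a tower, and if $C$ is a tower then every race over $C\times D$ is a tower. All tests of a tower are $\rho$-odds formulas.

**Lemma 5.10.** If $\rho$ is introspective, $D$ is normal with $\rho$-local tests, and $C$ is a tower over $D$, then $G\times C$ is normal.

**Proof:** Fix a shape, with its $g$ and $Z$. If $p$ is a product of $\rho$-odds formulas and their negations, then I1 gives
$$E(pu)\simeq p\,Eu,\qquad Ep\simeq p.\tag{8}$$
Those such products that are positive wherever $g=1$ form a commutative monoid $\mathcal H$ modulo $\simeq_g$. Let $\Gamma$ be its group of fractions, and let $[p]$ denote the image of $p$ in $\Gamma$.

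We claim that every outcome weight $v$ of a tower either vanishes wherever $g=1$, or lies in $\mathcal H$ and satisfies
$$[v]=\delta\prod_{c\subseteq Z}[E\hat w_c]^{e_c},\tag{9}$$
where the $e_c$ are natural numbers, and $\delta\in\Gamma$ and $\sum_ce_c$ do not depend on the outcome.

This holds for the die with no tests and is preserved by products. Consider a race over $C'\times D$, where $C'$ satisfies the claim. An outcome of $C'\times D$ has weight $u\simeq pw_a$, with $p$ a weight of $C'$, and $Eu\simeq p\,Ew_a$ by (8). Hence $g$ fixes a set of outcomes of $C'\times D$, and for outcomes in that set $[Eu]$ has the form (9).

If the race is idle, the claim is immediate. Otherwise take two live outcomes with weights $v,v'$, whose labels have weights $u,u'$. Lemma 5.8 and I2 give $v\,Eu'\simeq_gv'\,Eu$. So $[v]/[Eu]$ is the same for all live outcomes, which proves the claim.

Evaluation at an individual of the given shape is a homomorphism from $\Gamma$ to the positive reals. By (9) and Lemma 5.7, it remains to show that non-vanishing outcomes of $G\times C$ with equal exponents have provably equal weights.

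Let these weights be $p=gv$ and $q=gv'$. As $[v]=[v']$, there is $r\in\mathcal H$ with $pr\simeq qr$. Put $h=\langle p\|q\rangle$. By I3, (6) and (8),
$$h\simeq_g\langle pr\|qr\rangle\simeq\langle qr\|pr\rangle\simeq_g\langle q\|p\rangle.$$
By O2 and (6), also $\bar h\simeq_g\langle q\|p\rangle$. By I2 and (8), $p\,\langle q\|p\rangle\simeq qh$. Since $p$ and $q$ have $g$ as a factor, it follows that $ph\simeq qh$ and $p\bar h\simeq q\bar h$. Lemma 5.3(3), applied to the toss of $h$, gives $p\simeq q$. $\square$

### 5.6 Completeness

**Lemma 5.11.** Every die has a normal refinement. It may be chosen so that, for each role $\rho$, if all the original tests are $\rho$-local then so are all the new tests.

**Proof:** Use induction on the nesting depth of odds operators in the tests. Propositionally, the die is refined by the product of the tosses of all components of all its tests. Group these tosses by atomic concept and by role.

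It suffices to give each group a normal refinement that tests only that concept, or only odds formulas of that role. Indeed, by Lemma 5.6(1) the groups vary independently on each shape. Products of linearly independent weights from different groups are then linearly independent, so the product die is normal.

For $n$ tosses of an atomic concept $A$, the weights are propositionally $A^j\bar A^{n-j}$. If $A$ has status $0$ or $1$, only one of them survives. Otherwise they are independent by Lemma 5.6(1).

For an ordinary role, take a normal refinement $D$ of the product of the tosses of all arguments of the odds formulas in the group. This exists by induction. Each formula of the group is then provably equal to some $\langle w_S\|w_{S'}\rangle$, so its toss is refined by a race over $D$. Apply Lemma 5.9.

For an introspective role $\rho$, descend from the formulas of the group through conditionals and $\rho$-odds operators, stopping at atomic concepts and at odds formulas of other roles. By induction, the product of the tosses of all occurrences reached has a normal refinement $D$ with $\rho$-local tests.

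The toss of every $\rho$-odds formula $\langle\alpha\|\beta\rangle$ met in this descent is refined by a tower over $D$. To see this, suppose inductively that it holds for the $\rho$-odds components of $\alpha$ and $\beta$, and let $C$ be the product of their towers. Then $\alpha$ and $\beta$ are provably weights of sets of outcomes of $C\times D$, so a race over $C\times D$ refines the toss. Apply Lemma 5.10 to the product of the towers for the group. $\square$

The third result now follows by counting faces.

**Theorem 5.12.** For any finite set of roles, each ordinary or introspective, the odds calculus is a finite set of equations. For every classical T-Book $\mathcal T$ and all formulas $\alpha,\beta$ of $\mathrm{ADL}^o$, the equation $\alpha\approx\beta$ holds in all models of $\mathcal T$ if and only if it is derivable from the odds calculus and $\mathcal T$ in equational logic.

**Proof:** Soundness follows from Lemma 5.1. For completeness, take a normal refinement of the product of the tosses of $\alpha$ and $\beta$, so that $\alpha\simeq w_S$ and $\beta\simeq w_{S'}$. In every model,
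$$\sum_c\big(|S\cap c|-|S'\cap c|\big)\,\hat w_c=0.$$
By normality, $|S\cap c|=|S'\cap c|$ for each class that is positive on some shape. Outcomes in all other classes have weight $\simeq\bot$ by Lemma 5.4. Remove these from $S$ and $S'$ by Lemma 5.3(1), and then exchange outcomes within classes by Lemma 5.3(2). This gives $w_S\simeq w_{S'}$. $\square$

## 6 Related work

The logic and its T-Books come from [1]. French, Gozzard and Reynolds [2] prove the propositional completeness theorem used in Section 5, and propose equations for marginalisation. Axioms O1, O3 and O4 play the parts of their A0–A2. Theorem 5.12 is about the larger language, and a derivation of an ADL equation may pass through odds formulas. French [3] gives an equational proof system for a revised aleatoric syntax.

For probabilities of Boolean events, Fagin, Halpern and Megiddo [7] give complete calculi for linear and first-order polynomial reasoning. Ibeling, Icard, Mierzewski and Mossé [8] show that comparative probability is not finitely axiomatisable, but that finite systems exist once addition, or addition and multiplication, are explicit. Theorem 3.3 shows that, for sound rules, no such semialgebraic repair is available in ADL, where products also occur under expectations.

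Complete calculi for expectation without such products are given by Halpern and Pucella [9] and, with nesting, for Riesz modal logic [10, 11]. The coins of Section 4 follow the rigid numerical variables of Halpern's first-order probability logics [12].

Proving non-finite axiomatisability with a structure whose small parts are all representable is a standard method in algebraic logic; see Jónsson [13]. The use of the Motzkin form at a generic point is taken from Scheiderer's work on spectrahedral shadows [14]. Klep, Magron and Volčič [15] study the reach of sum-of-squares certificates for polynomial moment inequalities. Theorem 3.3 additionally allows every sound rule of bounded width, and Lemma 3.1 is the step that deals with these.

Complete equational theories are known for probability functions over meadows [16], the Beta-Bernoulli process [17], and discrete probabilistic programs with conditioning [18]. These have field operations or numerical parameters in the syntax, whereas the biases in Section 5 are unknown and vary along nested roles.

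The odds game is a Bernoulli race [19], and O1 is a form of Luce's choice axiom [20]. Splitting a cycle of conditional probabilities through a larger conditioning event appears in Morton [21], where the extra factors are removed by saturating an ideal. In Lemma 5.9 they are the faces of a die, which allows them to be removed equationally.

## 7 Conclusion

This paper has separated the two kinds of terminological reasoning in aleatoric description logic. With the odds operator, equivalence is governed by finitely many equations, including over the identity role and classical terminologies. With one ordinary role, subsumption escapes every finite set of sound rules, whatever semialgebraic connectives are added. It is captured, over real arithmetic, by a calculus that can hold a bias fixed while passing to other individuals.

The completeness theorems do not cover arbitrary T-Books: Theorem 4.2 concerns validity, and Theorem 5.12 concerns classical T-Books. Theorem 3.3 does not settle whether finitely many sound rules suffice when every role is introspective.
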